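\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\exc}{\mathcal E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\dto}{\stackrel{\rm d}{\longrightarrow}}

\begin{document}
\title{Estimation of cluster functionals for regularly varying fields on graphs: runs, blocks and hyperfiniteness}
\author{Claude}
\date{Autonomous unpublished manuscript}
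\maketitle

\begin{abstract}
We study runs and blocks estimators of cluster indices on graphs of bounded degree. The cluster functionals are bounded and depend on the exceedances only. The fields have comparable marginal tails, and their exceedances have a local limit. Let $\rho(m)$ be the maximal correlation between sets of vertices more than $m$ apart, and $b(m)$ the largest volume of a ball of radius $m$. If $\rho(m)=o(b(m)^{-1/2})$, then clusters have a Poisson limit, and runs estimators with a slowly growing radius, centred at their pre-asymptotic values, are asymptotically normal with the variance known for time series. No anticlustering condition is needed. On Ramanujan graphs $o$ cannot be replaced by $O$. The rate can be dropped from the central limit theorem if and only if the graphs are hyperfinite. Hyperfiniteness is also necessary and sufficient for the existence of consistent blocks estimators at all intermediate levels.
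\end{abstract}

\section{Introduction}
Let $G_n$ be a graph with $n$ vertices and bounded degrees, and attach a heavy-tailed observation $X_v$ to each vertex. Exceedances over a high threshold $u_n$ tend to occur in clusters, and we want to estimate characteristics of these clusters. When $G_n$ is a path, this is the classical problem for time series.

For a set $A$ of vertices, let $X[A]$ be the set of exceedances in $A$, together with their values $X_v/u_n$. A cluster functional $H$ assigns a number to such a configuration, with $H(\emptyset)=0$. The cluster index $\nu^*(H)$ is the limiting mean contribution of $H$ per exceedance. Writing $\exc$ for the number of points in a configuration, we obtain
\begin{itemize}
\item the extremal index $\vartheta$ from $H=\ind{\exc\ge1}$;
\item the cluster size distribution from $H=\ind{\exc\ge j}$, $j\geq 1$;
\item the stop-loss index of a real-valued field from $H=\ind{\sum_v(x_v-1)_+>y}$, $y>0$.
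\end{itemize}

Three estimators are in common use. The disjoint blocks estimator adds up $H(X[A])$ over a partition, and the sliding blocks estimator averages over overlapping blocks. The runs estimator looks at the window around each exceedance and counts it only if that exceedance is the anchor of the window. For mixing time series all three are asymptotically normal with variance
\begin{equation}\label{eq:var}
\sigma^2(H)=\nu^*\big(\{H-\nu^*(H)\exc\}^2\big).
\end{equation}
See \cite{DR,KS} for disjoint blocks, \cite{DN,CK1} for sliding blocks, and Cissokho and Kulik \cite{CK2} for runs. The difference between the two blocks statistics is expanded in \cite{ChK}. The proofs, including the one for runs, cut the sample into long and nearly independent blocks. On an expander this is impossible, since the boundary of a block is comparable to its volume.

The definition of the runs estimator in \cite{CK2}, however, involves no blocks. This leads to two questions. Does its limit theory survive where blocks do not exist? Which property of the index set is responsible for the agreement of runs and blocks?

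We answer both questions for bounded functionals of the exceedances. The fields are assumed to have comparable marginal tails and a tail field (Definition~\ref{def:T}), and estimators are centred at their pre-asymptotic values unless a bias condition is imposed. Let $\rho(m)$ be the maximal correlation coefficient at distance $m$ and $b(m)$ the largest volume of a ball of radius $m$.
\begin{itemize}
\item \textit{Runs estimators work on all graphs of bounded degree.} If $\rho(m)^2b(m)\to0$, then the central limit theorem with variance \eqref{eq:var} holds for every anchoring map and every sufficiently slowly growing radius, and clusters have a Poisson limit. Anticlustering follows from these assumptions. For max-stable fields, summability of the extremogram can replace mixing. See Theorem~\ref{thm:clt} and Corollary~\ref{cor:rate}.
\item \textit{The mixing rate is sharp.} On Ramanujan graphs both limit theorems can fail when $\rho(m)^2b(m)$ is bounded by an arbitrarily small constant. See Theorem~\ref{thm:sharp}.
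\item \textit{Hyperfiniteness is the dividing line.} The central limit theorem holds under $\rho(m)\to0$ alone if and only if the graphs are hyperfinite. The same property is necessary and sufficient for blocks estimators, disjoint or sliding, to be consistent at all intermediate levels. See Theorem~\ref{thm:dichotomy}.
\end{itemize}

Tail fields and anchoring on $\mathbb Z^q$ were developed in \cite{WS,BP,Pl}. A runs estimator on $\mathbb Z^q$ appears in \cite{SK}, and general subsets of the lattice are treated in \cite{PW}. Maxima of stable fields on free groups are studied in \cite{SR}. Outside extreme value theory, Bradley \cite{Br92} proved a central limit theorem on $\mathbb Z^q$ under $\rho(m)\to0$ with no rate. Limit theorems on networks under summability conditions are given in \cite{KMS}, and Leung \cite{Le} relates the validity of cluster-robust inference to conductance. To our knowledge, neither the threshold $b(m)^{-1/2}$ nor the characterization above has been obtained before.

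Our proof uses a differential equation for the characteristic function, as in \cite{Ti,Bo}, and declumping, as in \cite{AGG}. Such arguments normally apply a mixing inequality once for each vertex, which here would cost a factor $\sqrt n$. We apply it only once, to a random set that contains a fraction of order $1/b(m)$ of the vertices. Random splitting is a familiar device for quadratic forms \cite{BT,Br92}; we use it for the whole Stein identity. The counterexample on non-hyperfinite graphs hides a Gaussian field whose covariance is invisible locally. This covariance is a ghost operator, and its construction by functional calculus is an idea of Roe and Willett \cite{RW}.

Section~\ref{sec:prel} collects the definitions. The results are stated in Section~\ref{sec:results} and illustrated in Section~\ref{sec:examples}. All proofs are in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prel}
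\subsection{Notation}
The graph $G_n=(V_n,E_n)$ has $n$ vertices and degrees at most $\Delta$. The index $n$ runs through an infinite set of integers. We write $d$ for the graph distance and $B_m(A)$ for the set of vertices within distance $m$ of $A$. Put $b(m)=\sup_n\max_v|B_m(v)|$, so that $b(m+m')\le b(m)b(m')$.

For each $n$ we have a field $\{X_v,v\in V_n\}$ with values in $(\mathbb R^p,|\cdot|)$, whose law may depend on $n$, and a threshold $u_n$. Set
\[
I_v=\ind{|X_v|>u_n},\quad J_v=\ind{|X_v|>s_0u_n},\quad N_n=\sum_vI_v,\quad k_n=\E N_n,\quad w_n=k_n/n .
\]
Here $s_0\in(0,1]$ is fixed. A value $s_0<1$ is needed only for order statistics, and outside Theorem~\ref{thm:clt} and its proof we take $s_0=1$. The letter $C$ denotes constants that do not depend on $n$.

\subsection{Tail field and cluster indices}
A \textit{cluster} is a nonempty finite metric space with integer distances whose points carry marks in $\{x:|x|>1\}$, considered up to isometries that preserve the marks. Clusters converge if they are eventually isometric and the marks converge. For $A\subset V_n$, the configuration $X[A]$ is the set $\{v\in A:I_v=1\}$ with the distance $d$ and the marks $X_v/u_n$.

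\begin{definition}\label{def:T}
Condition $\mathcal T$ holds if $w_n\to0$, $\liminf k_n>0$, $\max_v\E J_v\le Cw_n$, and there is a random rooted marked metric space $Y$, the tail field, such that for each $m$
\[
\frac1{k_n}\sum_v\pr\big(I_v=1,\ X[B_m(v)]\in\cdot\,\big)\longrightarrow\pr(Y_m\in\cdot\,)\quad\text{weakly}.
\]
Here $Y_m$ is the ball of radius $m$ around the root of $Y$.
\end{definition}

This is local weak convergence \cite{AL} seen from a typical exceedance. For a stationary regularly varying time series, $Y$ consists of the exceedances over $1$ of the tail process of \cite{BS}.

If $Y$ is finite almost surely, we define
\[
\nu^*(H)=\E[H(Y)/\exc(Y)],\qquad \vartheta=\nu^*(1)=\E[1/\exc(Y)] .
\]
For time series these are the usual cluster index and candidate extremal index; see \cite[Chapter 5]{KS} and \cite{Pl}. Note that $\nu^*(\exc)=1$ and $\nu^*(\exc^2)=\E\exc(Y)$. Let $\mathcal H$ be the class of bounded measurable functions of a cluster that are almost surely continuous at $Y$.

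\subsection{Anchoring maps and anticlustering}
An \textit{anchoring map} $\mathcal A$ is any measurable rule that selects one point from each nonempty marked subset of $V_n$. It may depend on $n$ and on the names of the vertices. Examples are the first point in a fixed order, the last point, and the first point of largest norm. No continuity or consistency under restriction is required.

\begin{definition}
Condition $\mathcal S(R_n)$ holds if $w_nb(R_n)\to0$ and
\[
t(m):=\limsup_{n\to\infty}\frac1{k_n}\sum_{m<d(v,z)\le R_n}\E[J_vJ_z]\longrightarrow0\quad\text{as }m\to\infty .
\]
\end{definition}

\subsection{Geometry}\label{sec:geometry}
The sequence $(G_n)$ is \textit{hyperfinite} \cite{El} if for every $\epsilon>0$ there is $s$ such that each $G_n$ can be split into components with at most $s$ vertices by deleting at most $\epsilon n$ edges. Boxes in $\mathbb Z^q$ are hyperfinite, and expanders are not.

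We also need a quantitative notion. Let $L\le R$. Choose an exceptional set $V^0\subset V_n$ and a partition of $V_n\setminus V^0$ into cells $P$ such that $B_L(P)\subset B_R(v)$ for all $v\in P$. Let $\mu$ be the largest number of sets $B_L(P)$ with a common vertex. The \textit{overlap number} is
\[
\kappa_n(L,R)=\min\big\{\mu+b(L)|V^0|/n\big\},
\]
where the minimum is over all such choices. It is at least $1$, nondecreasing in $L$ and nonincreasing in $R$. We record three bounds.
\begin{enumerate}[(G1)]
\item Always $\kappa_n(L,L)\le b(L)$. Take $V^0=V_n$.
\item For boxes in $\mathbb Z^q$ we have $\kappa_n(L,(2q+1)L)\le2^q$. Take cubes of side $2L+1$.
\item If $(G_n)$ is hyperfinite, then for each $L$ there is $R$ with $\sup_n\kappa_n(L,R)\le2$. Indeed, take $\epsilon=1/(2b(L)^2)$ and let $V^0$ consist of the vertices $v$ for which $B_L(v)$ leaves the component of $v$. Then $|V^0|\le2\epsilon nb(L)$. The remaining vertices of each component form a cell, so that $\mu\le1$ and $R=\max(s,L)$ will do.
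\end{enumerate}

\section{Limit theorems for runs and blocks estimators}\label{sec:results}
\subsection{Runs estimator}
Let $r_n\to\infty$ be integers and put $\cX_v=X[B_{r_n}(v)]$. The runs statistic, the runs estimator and its pre-asymptotic value are
\[
S_n(H)=\sum_vI_v\,H(\cX_v)\ind{\mathcal A(\cX_v)=v},\qquad
\widehat\nu_n(H)=\frac{S_n(H)}{N_n},\qquad \nu_n(H)=\frac{\E S_n(H)}{k_n},
\]
with $0/0=0$. We write $S_n(H;s)$ and $N_n(s)$ when $u_n$ is replaced with $su_n$.

\subsection{Dependence assumptions}
Let $\rho_n(m)$ be the supremum of $\mathrm{corr}(F,F')$ over all sets $A,A'$ with $d(A,A')>m$ and all square integrable functions $F$ of $\{X_vJ_v,v\in A\}$ and $F'$ of $\{X_vJ_v,v\in A'\}$. This is the interlaced coefficient, often denoted by $\rho^*$ \cite{Br05}, of the field of exceedances. Put $\rho(m)=\sup_n\rho_n(m)$. We work under one of two assumptions.
\begin{enumerate}
\item[(M)] There are integers $\ell_n\ge0$ and $R_n\ge\ell_n+2r_n$ such that $\mathcal S(R_n)$ holds and
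\[
\rho_n(\ell_n)^2\,\kappa_n(\ell_n+2r_n,R_n)\to0 .
\]
\item[(P)] The field is max-infinitely divisible: $X_v=\sup_i\xi_{i,v}$, where the $\xi_i$ are the points of a Poisson process on $[0,\infty)^{V_n}$ with intensity $\lambda_n$. Moreover $w_nb(r_n)^2\to0$ and
\[
\lim_{m\to\infty}\limsup_{n\to\infty}\frac1{k_n}\sum_{d(v,z)>m}\lambda_n(\xi_v\wedge\xi_z>s_0u_n)=0 .
\]
\end{enumerate}

\subsection{Central limit theorem}
\begin{theorem}\label{thm:clt}
Assume $\mathcal T$ and either {\rm(M)} or {\rm(P)}. Then $\E\exc(Y)<\infty$. For every $H\in\mathcal H$ and every anchoring map, $\nu_n(H)\to\nu^*(H)$ and the following hold.
\begin{enumerate}[\rm(i)]
\item If $k_n\to\infty$, then
\begin{equation}\label{eq:clt}
\sqrt{k_n}\{\widehat\nu_n(H)-\nu_n(H)\}\dto\mathrm N(0,\sigma^2(H)).
\end{equation}
The statistic $N_n^{-1}\sum_vI_v\{H(\cX_v)-\widehat\nu_n(H)\exc(\cX_v)\}^2/\exc(\cX_v)$ is consistent for $\sigma^2(H)$.
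\item If $k_n\to\tau\in(0,\infty)$, then $\E e^{itS_n(H)}\to\exp\{\tau\nu^*(e^{itH}-1)\}$ and
\[
\pr\big(\max_v|X_v|\le u_n\big)\to e^{-\vartheta\tau}.
\]
\item Let $k_n\to\infty$ and $s_0<1$, and anchor at the first point of largest norm. Suppose that $H\ge0$, that $H(X[A])$ does not increase when the threshold is raised, and that for some $\alpha>0$
\begin{equation}\label{eq:bias}
\sup_{s_0\le s\le1/s_0}\Big\{|\E S_n(H;s)-k_ns^{-\alpha}\nu^*(H)|+|\E N_n(s)-k_ns^{-\alpha}|\Big\}=o(\sqrt{k_n}).
\end{equation}
If $\widehat u_n$ is the $(\lfloor k_n\rfloor+1)$th largest of the $|X_v|$, then
\[
\sqrt{k_n}\{k_n^{-1}S_n(H;\widehat u_n/u_n)-\nu^*(H)\}\dto\mathrm N(0,\sigma^2(H)).
\]
\end{enumerate}
\end{theorem}

A bound on $\rho$ makes the anticlustering assumption unnecessary.

\begin{corollary}\label{cor:rate}
Assume $\mathcal T$ and one of the following:
\begin{enumerate}[\rm(a)]
\item $\liminf_{m\to\infty}\rho(m)^2b(m)=0$;
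\item $(G_n)$ is hyperfinite and $\rho(m)\to0$.
\end{enumerate}
Then there is $\bar r_n\to\infty$ such that {\rm(M)} holds for all $r_n\to\infty$ with $r_n\le\bar r_n$. If $\rho(m)^2b(m)$ decays exponentially, one can take $\bar r_n=c\log(1/w_n)$ for some $c>0$.
\end{corollary}

\subsection{Sharpness of the mixing rate}
We call a $\Delta$-regular graph Ramanujan if all eigenvalues of its adjacency matrix except the top one have modulus at most $2\sqrt{\Delta-1}$. Infinite families were constructed in \cite{LPS}.

\begin{theorem}\label{thm:sharp}
Let the $G_n$ be Ramanujan graphs with $\Delta\ge3$, and let $0<\epsilon\le1/2$. In each case below there is a field with standard Pareto margins that satisfies $\mathcal T$ with $u_n=n/k_n$, satisfies $\mathcal S(R_n)$ whenever $w_nb(R_n)\to0$, obeys
\[
\rho(m)^2b(m)\le22\epsilon^4\quad\text{for all }m,
\]
and has the stated property.
\begin{enumerate}[\rm(i)]
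\item Let $k_n\to\infty$ with $k_n/n\to0$ be given, and let $H$ be the stop-loss functional with $y=1$. For every anchoring map and all $r_n\to\infty$ with $w_nb(2r_n)\to0$,
\[
\sqrt{k_n}\{\widehat\nu_n(H)-\nu_n(H)\}\dto\tfrac12(\zeta'+\epsilon\sin\zeta),
\]
where $\zeta,\zeta'$ are independent and standard normal. This limit is not normal.
\item Let $k_n=1$. Then $\vartheta=1$, but $\lim_n\pr(\max_vX_v\le u_n)>e^{-1}$.
\end{enumerate}
\end{theorem}

\subsection{Runs and blocks}
A \textit{block design} is a family of weights $p_A\ge0$, $A\subset V_n$, such that $\sum_{A\ni v}p_A=1$ for each $v$. Its blocks are the sets of positive weight. A partition gives disjoint blocks. The intervals of length $r$ in a cycle, with weights $1/r$, give sliding blocks. The blocks estimator is $S_n^{\rm bl}(H)/N_n$, where
\[
S_n^{\rm bl}(H)=\sum_Ap_AH(X[A]).
\]
Define a semi-metric on $V_n$ and the \textit{cost} of the design by
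\[
\cut(v,z)=1-\sum_{A\ni v,z}p_A=\frac12\sum_Ap_A|\mathbf 1_A(v)-\mathbf 1_A(z)|,\qquad
\mathrm{cost}_n=\frac1n\sum_{\{v,z\}\in E_n}\cut(v,z).
\]
A field is $1$-dependent if its restrictions to any two sets at distance greater than $1$ are independent. In the next two statements, ``every field'' and ``every sequence'' include those defined only along a subsequence of $(G_n)$.

\begin{proposition}\label{prop:blocks}
\begin{enumerate}[\rm(i)]
\item Assume $\mathcal T$ and either {\rm(M)} or {\rm(P)}. If all blocks have diameter at most $r_n$ and $\mathrm{cost}_n\to0$, then for $H\in\mathcal H$
\[
\E|S_n^{\rm bl}(H)-S_n(H)|=o(k_n),\qquad\var\big(S_n^{\rm bl}(H)-S_n(H)\big)=o(k_n).
\]
\item Fix $w_n\to0$ with $nw_n\to\infty$ and a sequence of designs. Suppose that the blocks estimator of $\vartheta$ is consistent for every $1$-dependent max-stable field that satisfies $\mathcal T$ with this $w_n$. Then $\mathrm{cost}_n\to0$, and $G_n$ can be split into components with at most $1/w_n$ vertices by deleting $o(n)$ edges.
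\end{enumerate}
\end{proposition}

On expanders the last conclusion is impossible. There, no choice of intermediate threshold and design makes the blocks estimator consistent for all $1$-dependent fields.

\begin{theorem}\label{thm:dichotomy}
For a sequence of graphs of bounded degree the following are equivalent.
\begin{enumerate}[\rm(a)]
\item $(G_n)$ is hyperfinite.
\item For every sequence $w_n\to0$ with $nw_n\to\infty$ there are designs such that the blocks estimator of $\vartheta$ is consistent for every $1$-dependent field that satisfies $\mathcal T$ with this $w_n$.
\item Statement {\rm(b)} holds with disjoint blocks.
\item For every field that satisfies $\mathcal T$ with $k_n\to\infty$ and $\rho(m)\to0$, we have $\E\exc(Y)<\infty$, and \eqref{eq:clt} holds for all $H\in\mathcal H$, all anchoring maps and all sufficiently slowly growing $r_n$.
\end{enumerate}
If {\rm(a)} fails, then {\rm(d)} fails for a field whose $\rho(m)$ decays faster than every power of $m$.
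\end{theorem}

\subsection{Comments on the conditions}
By (G2), assumption (M) requires no mixing rate on lattices. Theorem~\ref{thm:clt} does not need the restriction $r_n=o(\sqrt{k_n})$ of \cite{CK2}, and parts (i) and (ii) allow arbitrary anchoring maps. It does not contain the theorem of \cite{CK2}, however. That theorem uses one-sided $\beta$-mixing, and its functionals may depend on values below the threshold.

The three functionals listed in the introduction have the monotonicity required in part (iii), and \eqref{eq:bias} is the analogue of the bias conditions in \cite{CK2}. In part (i), one can centre at $\nu^*(H)$ when $\nu_n(H)-\nu^*(H)=o(k_n^{-1/2})$.

Theorem~\ref{thm:sharp} shows that the rate in Corollary~\ref{cor:rate}(a) cannot be improved over the class of graphs of bounded degree. We do not determine the best rate for each individual non-hyperfinite sequence.

\section{Examples}\label{sec:examples}
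In this section $G_n$ is $\Delta$-regular with $\Delta\ge3$ and has girth $g_n\to\infty$.

\subsection{Max-autoregressive field}
Let $X_v=\max_z\phi^{d(v,z)}Z_z$, where the $Z_z$ are independent standard Fr\'echet variables and $0<\phi<(\Delta-1)^{-2}$. Given an exceedance at $v$, with probability tending to one a single $Z_z$ produces all exceedances in $B_m(v)$. Hence $\mathcal T$ holds, and $1/\vartheta$ is the sum of $\phi^{d(v,z)}$ over the vertices $z$ of the $\Delta$-regular tree:
\[
\vartheta=\frac{1-(\Delta-1)\phi}{1+\phi}.
\]
For each $v$ we have $\sum_{z:d(v,z)>m}\lambda_n(\xi_v\wedge\xi_z>x)\le x^{-1}\sum_{j>m/2}\phi^jb(j)^2$. Thus (P) holds if $w_nb(r_n)^2\to0$.

Anchor at the largest value. Then $v$ can be an anchor only if $Z_v>u_n$. In that case it is an anchor unless another $Z_z$ creates an exceedance in $B_{r_n}(v)$. Therefore
\[
\nu_n(1)-\vartheta=O\big(w_nb(r_n)+\{(\Delta-1)\phi\}^{g_n/2}\big).
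\]
If $g_n\ge c\log n$ and $r_n=o(\log n)$, then \eqref{eq:clt} holds with centring at $\vartheta$ for $k_n=n^\delta$ and all small $\delta>0$.

\subsection{Edge shocks}
Let $X_v$ be the maximum of independent standard Fr\'echet variables attached to the edges at $v$. Clusters are edges, so $\vartheta=1/2$, and the runs estimator is consistent. Suppose now that the blocks contain no cycles and have $o(1/w_n)$ vertices. By \eqref{eq:blockmean} below, the limiting mean of the blocks estimator is at least $1-1/\Delta$, however large the blocks are.

\subsection{Moving averages with stochastic volatility}
Let $X_v=e^{\zeta_v}\sum_{z\in B_q(v)}a_{vz}Z_z$, where the $Z_z$ are i.i.d. and regularly varying. Let $\zeta$ be an independent Gaussian field with covariance $(\mathrm{Id}-\beta\mathbf A)^{-1}$, where $\mathbf A$ is the adjacency matrix and $|\beta|\Delta<(\Delta-1)^{-1/2}$. Maximal correlation between Gaussian vectors is attained by linear functions, and for a join of two independent pairs it is the larger of the two values \cite{Br05}. The Neumann series then gives $\rho(m)\le C(|\beta|\Delta)^m$ for $m\geq 2q$. Whenever $\mathcal T$ holds, Corollary~\ref{cor:rate} applies with a logarithmic radius.

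\section{Proofs}\label{sec:proofs}
Section~\ref{sec:decoupling} contains the main step, a decoupling inequality. Section~\ref{sec:isolated} identifies the local terms. Theorem~\ref{thm:clt} and Corollary~\ref{cor:rate} are then derived from these two ingredients. The last three subsections treat blocks and the counterexamples. We often drop the index $n$.

\subsection{Decoupling}\label{sec:decoupling}
Put $L=\ell+2r$. Under (M), fix a partition that attains $\kappa=\kappa_n(L,R)$ and regard each exceptional vertex as a further cell. For a cell $P_j$ and $v\in P_j$ set $\cN(v)=\cN_j=B_L(P_j)$.

Under (P), choose $\ell\to\infty$ so slowly that $wb(\ell)b(r)^2\to0$, and set $R=L$ and $\cN(v)=B_L(v)$. Condition $\mathcal S(R)$ then holds, because $\E[J_vJ_z]\le\lambda_n(\xi_v\wedge\xi_z>s_0u_n)+Cw^2$.

In both cases $B_L(v)\subset\cN(v)\subset B_R(v)$. Define
\[
Q=\frac1k\sum_{d(v,z)\le R}(J_v+\E J_v)(J_z+\E J_z).
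\]
By $\mathcal S(R)$, for each $m$ we can write
\begin{equation}\label{eq:Q}
Q\le\frac{b(m)}k\sum_vJ_v+Q_m,\qquad Q_m\ge0,\qquad\limsup_n\E Q_m\le t(m).
\end{equation}
In particular $\E Q=O(1)$.

Let $\cF$ be the set of real families $f=(f_v)$ such that $|f_v|\le J_v$ and $f_v$ is a measurable function of $\{X_zJ_z,z\in B_r(v)\}$. This set is closed under multiplication by deterministic weights in $[-1,1]$. Put
\[
W_A(f)=\frac1{\sqrt k}\sum_{v\in A}(f_v-\E f_v),\qquad W(f)=W_V(f),\qquad[f]_v=\sum_{z\in\cN(v)}f_z .
\]

\begin{lemma}\label{lem:dec}
Assume $\mathcal T$ and either {\rm(M)} or {\rm(P)}. Then
\begin{equation}\label{eq:dec}
\frac1{\sqrt k}\sum_v\cov\Big(g_v,\varphi\big(W_{V\setminus\cN(v)}(f)\big)\Big)\longrightarrow0
\end{equation}
uniformly over $f,g\in\cF$ and over twice differentiable $\varphi$ with $|\varphi'|\le1$ and $|\varphi''|\le1$.
\end{lemma}

\begin{proof}[Proof under {\rm(M)}]
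Write $\rho=\rho_n(\ell)$ and $M=\sup_{f\in\cF}\|W(f)\|_2$. Note that $M$ is finite for each $n$.

\textit{Step 1: random selection.} Fix $\delta\in(0,1/4]$. Independently of each other and of the field, select ordinary cells with probability $a_j=\delta/\mu$ and exceptional ones with probability $a_j=\delta/b(L)$. Let $\varepsilon_j$ be the selection indicators, and put
\[
D=\bigcup_{j:\varepsilon_j=1}\cN_j,\qquad\Lambda=V\setminus D,\qquad T=\sum_j\frac{\varepsilon_j}{a_j}W_{P_j}(g).
\]
Then $\pr(z\in D)\le2\delta$ for each $z$. Moreover
\begin{equation}\label{eq:T}
\E T^2\le\|W(g)\|_2^2+\sum_j\frac{\|W_{P_j}(g)\|_2^2}{a_j}
\le M^2+\frac{\mu\E Q+Cb(L)|V^0|/n}{\delta}\le M^2+\frac{C\kappa}\delta .
\end{equation}

Given the selection, $T$ is centred, and $T$ and $W_\Lambda(f)$ depend on sets of vertices at distance greater than $L-2r=\ell$. The conditional variance of $\varphi(W_\Lambda(f))$ is at most $M^2$. Hence
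$|\E[T\varphi(W_\Lambda(f))]|\le\rho M\|T\|_2$.
On the other hand, the law of $\Lambda$ given $\varepsilon_j=1$ is the unconditional law of $\Lambda\setminus\cN_j$. We conclude that
\begin{equation}\label{eq:key}
\Big|\sum_j\E\big[W_{P_j}(g)\,\varphi(W_{\Lambda\setminus\cN_j}(f))\big]\Big|\le\rho M(M^2+C\kappa/\delta)^{1/2}.
\end{equation}

\textit{Step 2: variances.} Take $\delta=1/4$ and $\varphi(x)=x$. Let $q_z=\pr(z\in\Lambda)\ge1/2$ and apply \eqref{eq:key} to the family $f_z/(2q_z)$. This gives
\begin{equation}\label{eq:far}
\Big|\frac1k\sum_v\sum_{z\notin\cN(v)}\cov(g_v,f_z)\Big|\le2\rho M(M+C\sqrt\kappa).
\end{equation}
The pairs with $z\in\cN(v)$ contribute at most $\E Q$ to $\|W(f)\|_2^2$. Thus $M^2\le\E Q+2\rho M(M+C\sqrt\kappa)$. Since $\rho\le\rho\sqrt\kappa\to0$, we get $M=O(1)$. Consequently the right sides of \eqref{eq:far} and, for fixed $\delta$, of \eqref{eq:key} tend to zero.

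Return to a general $\delta$. Apply \eqref{eq:far} with both families equal to $f\mathbf 1_D$, for each value of $D$, and average over $D$. We obtain
\begin{equation}\label{eq:WD}
\E W_D(f)^2\le2\delta\,\E Q+o(1).
\end{equation}

\textit{Step 3: removing the selection.} Abbreviate $W_A=W_A(f)$ and $W=W(f)$. The left side of \eqref{eq:dec} equals $\sum_j\E[W_{P_j}(g)\varphi(W_{V\setminus\cN_j})]$. It differs from the sum in \eqref{eq:key} by
\begin{equation}\label{eq:diff}
\E\big[W(g)\{\varphi(W)-\varphi(W_\Lambda)\}\big]+\sum_j\E[W_{P_j}(g)\Gamma_j],
\end{equation}
where
\[
\Gamma_j=\{\varphi(W-W_{\cN_j})-\varphi(W)\}-\{\varphi(W_\Lambda-W_{\cN_j\cap\Lambda})-\varphi(W_\Lambda)\}.
\]
The first term in \eqref{eq:diff} is at most $M\|W_D\|_2$ in modulus. The bounds on $\varphi'$ and $\varphi''$ give
\[
|\Gamma_j|\le|W_{\cN_j\cap D}|+|W_{\cN_j}|\min(2,|W_D|).
\]
Hence the second term is at most $2\delta\E Q+\E[Q\min(2,|W_D|)]$ in modulus. Now $\|k^{-1}\sum_vJ_v\|_2\le C+M/\sqrt k=O(1)$. By \eqref{eq:Q} and \eqref{eq:WD}, the upper limit of the modulus of \eqref{eq:diff} is at most $Cb(m)\sqrt\delta+2t(m)$, uniformly in $f$, $g$ and $\varphi$. Let $\delta\to0$ and then $m\to\infty$.
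\end{proof}

\begin{proof}[Proof under {\rm(P)}]
Only the points $\xi$ for which $O(\xi)=\{v:\xi_v>s_0u_n\}$ is nonempty matter, and they have finite total intensity. Let $\mathrm D_\xi F$ be the change in $F$ caused by adding the point $\xi$. For bounded $F$ and $F'$, the covariance identity of \cite{LP} yields
\[
|\cov(F,F')|\le\int\|\mathrm D_\xi F\|_2\,\|\mathrm D_\xi F'\|_2\,\lambda_n(d\xi).
\]
Adding $\xi$ changes $f_v$ only if $O(\xi)$ meets $B_r(v)$. If $v\notin O(\xi)$, the change is at most $2J_v$. Therefore
\[
\|\mathrm D_\xi f_v\|_2\le\sum_{v'\in O(\xi)}\pi(v,v'),\qquad\pi(v,v')=2\cdot\ind{v=v'}+C\sqrt w\,\ind{d(v,v')\le r},
\]
and the same holds for $g_v$. Here $\sum_v\pi(v,v')\le2+C\sqrt w\,b(r)=O(1)$. Since $\varphi$ is $1$-Lipschitz, the left side of \eqref{eq:dec} is bounded in modulus by
\[
\frac1k\sum_{d(v,z)>L}\sum_{v',z'}\pi(v,v')\pi(z,z')\lambda_n\big(v',z'\in O(\xi)\big)
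\le\frac Ck\sum_{d(v',z')>\ell}\lambda_n\big(v',z'\in O(\xi)\big).
\]
This tends to zero by (P).
\end{proof}

Taking $\varphi(x)=x$ and using $wb(R)\to0$, we get in both cases, uniformly over $\cF$,
\begin{equation}\label{eq:variance}
\|W(f)\|_2^2=\frac1k\sum_v\E\big(f_v[f]_v\big)+o(1)=O(1).
\end{equation}

\subsection{Isolated clusters}\label{sec:isolated}
Call $v$ \textit{isolated} if $I_v=1$ and $I_z=0$ whenever $r/2<d(v,z)\le R$. If $v$ is isolated and $z\in\cX_v$, then $\cX_v\subset B_r(z)\subset B_R(v)$, so that $\cX_z=\cX_v$. In particular, the sets $\cX_v$ with $v$ isolated are equal or disjoint. Put
\[
\cR_v=I_v\ind{v\text{ is not isolated}}\sum_{z\in B_R(v)}I_z .
\]
For every $m$,
\[
\cR_v\le b(m)\sum_{z:\,r/2<d(v,z)\le R}I_vI_z+\sum_{z:\,m<d(v,z)\le R}I_vI_z .
\]
Since $r\to\infty$, condition $\mathcal S(R)$ gives
\begin{equation}\label{eq:R}
\sum_v\E\cR_v=o(k).
\end{equation}

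By $\mathcal T$ we have $\E\exc(Y_m)\le\limsup\E Q$ for all $m$, and so $\E\exc(Y)<\infty$. Call a functional $\Psi$ \textit{regular} if it is measurable, almost surely continuous at $Y$, and $|\Psi|\le C\exc$.

Consider the probability measure $k^{-1}\sum_v\pr(I_v=1,\cdot\,)$. Under it, $\cX_v\ne X[B_m(v)]$ has probability at most $t(m)+o(1)$, and $(\exc(\cX_v)-b(m))_+$ has mean at most $t(m)+o(1)$. Thus $\cX_v$ converges in law to $Y$, and $\exc(\cX_v)$ is uniformly integrable. For regular $\Psi$ it follows that
\begin{equation}\label{eq:palm}
\frac1k\sum_v\E[I_v\Psi(\cX_v)]\to\E\Psi(Y).
\end{equation}

We say that a family $f$ \textit{represents} a regular functional $\Phi$ if $f/C\in\cF$, $|f_v|\le CI_v$, and
\[
\sum_{z\in\cX_v}f_z=\Phi(\cX_v)\quad\text{whenever $v$ is isolated.}
\]
The family $I=(I_v)$ represents $\exc$. The summands of $S_n(H)$ represent $H$, for any anchoring map. Indeed, if $v$ is isolated, then all points of $\cX_v$ see the same configuration, so exactly one of them is an anchor. If $f$ represents $\Phi$, then
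\begin{equation}\label{eq:clustersum}
I_v\,\big|[f]_v-\Phi(\cX_v)\big|\le C\cR_v .
\end{equation}

\begin{lemma}\label{lem:transport}
If $f$ represents $\Phi$ and $\Psi$ is regular, then $k^{-1}\sum_v\E[f_v\Psi(\cX_v)]\to\nu^*(\Phi\Psi)$.
\end{lemma}
\begin{proof}
If $v$ is isolated, then $f_z\Psi(\cX_z)$ and $I_z(\Phi\Psi/\exc)(\cX_z)$ have the same sum over $z\in\cX_v$. A vertex $z$ outside all these sets is not isolated, and both of its terms are bounded by $C\cR_z$. The functional $\Phi\Psi/\exc$ is regular, so \eqref{eq:R} and \eqref{eq:palm} finish the proof.
\end{proof}

\begin{lemma}\label{lem:cf}
Let $f$ represent $\Phi$. If $k\to\infty$, then $W(f)\dto\mathrm N(0,\nu^*(\Phi^2))$. If $k\to\tau$, then
\[
\E e^{itW(f)}\to\exp\big\{\tau\nu^*\big(e^{it\Phi/\sqrt\tau}-1-it\Phi/\sqrt\tau\big)\big\}.
\]
\end{lemma}
\begin{proof}
Put $W=W(f)$, $W^{v}=W_{V\setminus\cN(v)}(f)$, $\chi_n(t)=\E e^{itW}$ and $g_v=f_v\exp\{it\Phi(\cX_v)/\sqrt k\}$. All estimates are uniform for $t$ in a bounded interval. We have $W-W^v=([f]_v-\E[f]_v)/\sqrt k$ and $\E|[f]_v|\le Cwb(R)$. Together with \eqref{eq:clustersum}, this gives
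\[
|f_ve^{itW}-g_ve^{itW^v}|\le\frac{C}{\sqrt k}\{\cR_v+I_vwb(R)\},\qquad
|\E e^{itW^v}-\chi_n(t)|\le\frac{Cwb(R)}{\sqrt k}.
\]
Use the first bound and \eqref{eq:R}, then Lemma~\ref{lem:dec} for real and imaginary parts, and then the second bound:
\[
\frac1{\sqrt k}\sum_v\E[f_ve^{itW}]=\frac1{\sqrt k}\sum_v\E[g_v]\,\E[e^{itW^v}]+o(1)
=\frac{\chi_n(t)}{\sqrt k}\sum_v\E g_v+o(1).
\]
Hence $\chi_n'(t)=h_n(t)\chi_n(t)+o(1)$, where
\[
h_n(t)=\frac i{\sqrt k}\sum_v\E\big[f_v\big(e^{it\Phi(\cX_v)/\sqrt k}-1\big)\big],\qquad|h_n(t)|\le C|t| .
\]
By variation of constants, $\chi_n(t)=\exp\{\int_0^th_n\}+o(1)$. If $k\to\infty$, Lemma~\ref{lem:transport} and the uniform integrability of $\exc(\cX_v)$ give $h_n(t)\to-t\nu^*(\Phi^2)$. If $k\to\tau$, they give $h_n(t)\to i\sqrt\tau\,\nu^*(\Phi(e^{it\Phi/\sqrt\tau}-1))$. Integration in $t$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}
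Let $f$ be the family of summands of $S_n(H)$. We have seen that $\E\exc(Y)<\infty$. Lemma~\ref{lem:transport} with $\Psi=1$ gives $\nu_n(H)\to\nu^*(H)$.

(i) By \eqref{eq:variance}, $W(I)=O_{\pr}(1)$ and $N_n/k\to1$ in probability. Therefore
\[
\sqrt k\{\widehat\nu_n(H)-\nu_n(H)\}=W(f)-\nu^*(H)W(I)+o_{\pr}(1).
\]
The family $f-\nu^*(H)I$ represents $H-\nu^*(H)\exc$, so Lemma~\ref{lem:cf} yields \eqref{eq:clt}.

Next, $k^{-1}\sum_vI_v\Psi(\cX_v)\to\E\Psi(Y)$ in probability for regular $\Psi$. For bounded $\Psi$ this follows from \eqref{eq:variance} and \eqref{eq:palm}, and in general from truncation and uniform integrability. Taking $\Psi=H^2/\exc$, $H$ and $\exc$ proves consistency of the variance estimator.

(ii) The first claim follows from Lemma~\ref{lem:cf} and $\E S_n(H)\to\tau\nu^*(H)$. In particular, $S_n(1)$ is asymptotically Poisson with mean $\vartheta\tau$. By \eqref{eq:R}, all exceedances are isolated with probability tending to one. On that event $S_n(1)=0$ if and only if $N_n=0$.

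(iii) Fix $x\in\mathbb R$ and put $s=1+x/\sqrt k$. Let $g_v$ be the difference between the summands of $S_n(H;s)$ and $S_n(H;1)$. Whether $v$ is the first maximizer of $|X_z|$ in $B_r(v)$ does not depend on the threshold. Hence each summand is nonincreasing in $s$, all $g_v$ have the same sign, and $\sum_v\E|g_v|=O(\sqrt k)$ by \eqref{eq:bias}. By \eqref{eq:variance}, for each $m$,
\[
\|W(g)\|_2^2\le\frac{Cb(m)}k\sum_v\E|g_v|+Ct(m)+o(1).
\]
So $W(g)\to0$ in $L^2$. The same argument applies to $N_n(s)$. Using \eqref{eq:bias} again, we get
\begin{align*}
k^{-1/2}\{S_n(H;1+x/\sqrt k)-k\nu^*(H)\}&=W(f)-\alpha x\nu^*(H)+o_{\pr}(1),\\
k^{-1/2}\{N_n(1+x/\sqrt k)-k\}&=W(I)-\alpha x+o_{\pr}(1).
\end{align*}
By monotonicity, both expansions are uniform for $x$ in bounded intervals. Since $\widehat u_n\le su_n$ if and only if $N_n(s)\le k$, the second one gives $\sqrt k(\widehat u_n/u_n-1)=W(I)/\alpha+o_{\pr}(1)$. Substituting this in the first gives $W(f)-\nu^*(H)W(I)+o_{\pr}(1)$, as in (i). \qed

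\subsection{Proof of Corollary \ref{cor:rate}}
In both cases $\rho(m)\to0$. We first show, following \cite{Br92}, that
\begin{equation}\label{eq:bradley}
\var\Big(\sum_vc_vI_v\Big)\le Cw\sum_vc_v^2\quad\text{for all real }c_v .
\end{equation}
Choose $m_0$ with $\rho(m_0)\le1/2$. Colour the vertices with $b(m_0)$ colours so that vertices of the same colour are more than $m_0$ apart. It is enough to treat one colour. Let $\sigma_0$ and $\sigma_1$ be the diagonal and off-diagonal parts of the variance. Split the colour class in two by tossing fair coins, and let $U$ and $U'$ be the two partial sums. Averaging the inequality $\cov(U,U')\le(\var U+\var U')/4$ over the coins gives $\sigma_1/4\le(\sigma_0+\sigma_1/2)/4$. Thus $\sigma_1\le2\sigma_0$, which proves \eqref{eq:bradley}.

By (G1) in case (a) and by (G3) in case (b), for each $j\geq1$ there are $\ell(j)\ge j$ and $R(j)\ge\ell(j)+2j$ such that
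\begin{equation}\label{eq:choice}
\rho(\ell(j))^2\sup_n\kappa_n(\ell(j)+2j,R(j))\le1/j .
\end{equation}
Fix $j$ and repeat the derivation of \eqref{eq:far} with $r=0$, $L=\ell(j)$ and $R=R(j)$, using only the families $c_vI_v$ with $|c_v|\le1$. For these families \eqref{eq:bradley} gives both $M\le C$ and the final bound in \eqref{eq:T}, with constants that do not depend on $j$. Condition $\mathcal S$ is not needed. Since $\E I_v\E I_z\le Cw^2$ and $B_{\ell(j)}(v)\subset\cN(v)\subset B_{R(j)}(v)$, we obtain
\[
\E\exc(Y_{\ell(j)})\le\limsup_n\frac1k\sum_v\sum_{z\in\cN(v)}\cov(I_v,I_z)\le\limsup_n\|W(I)\|_2^2+Cj^{-1/2}\le C .
\]
Hence $\E\exc(Y)<\infty$.

Now choose $R_n\to\infty$ so slowly that $wb(R_n)\to0$ and $k^{-1}\sum_{d(v,z)\le R_n}\E[I_vI_z]\to\E\exc(Y)$. Then $t(m)=\E\exc(Y)-\E\exc(Y_m)$, so $\mathcal S(R_n)$ holds. Let $\bar r_n$ be the largest $j$ with $R(j)\le R_n$, and put $\ell_n=\ell(\bar r_n)$. By \eqref{eq:choice} and the monotonicity of $\kappa_n$, assumption (M) holds for $r_n\le\bar r_n$.

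Finally, suppose that $\rho(m)^2b(m)\le Ce^{-c_0m}$. By \eqref{eq:bradley},
\[
\cov\Big(I_v,\sum_{z:\,d(v,z)=m+1}I_z\Big)\le Cw\rho(m)\sqrt{b(m+1)},
\]
which is summable in $m$. So $\mathcal S(R_n)$ holds whenever $wb(R_n)\to0$. Take $\ell_n=\lceil c_1\log(1/w)\rceil$, $r_n\le c\log(1/w)$ and $R_n=\ell_n+2r_n$. If $c_1$ and $c/c_1$ are small enough, then $wb(R_n)\to0$ and $\rho(\ell_n)^2b(\ell_n)b(2r_n)\to0$. Now apply (G1). \qed

\subsection{Proof of Proposition \ref{prop:blocks}}
(i) We have $S_n^{\rm bl}(H)=\sum_vf_v^{\rm bl}$, where
\[
f_v^{\rm bl}=I_v\sum_{A\ni v}p_A\,H(X[A])/\exc(X[A]).
\]
A constant multiple of $f^{\rm bl}$ belongs to $\cF$. Let $g=f^{\rm bl}-f$, where $f$ is the runs family.

If $v$ is isolated, every block that meets $\cX_v$ lies in $B_R(v)$. Hence $[f^{\rm bl}]_v=\sum_Ap_AH(A\cap\cX_v)$. Put $c_v=\sum_{z\in\cX_v}\cut(v,z)$. The blocks that contain $\cX_v$ have total weight between $1-c_v$ and $1$. The other blocks that meet $\cX_v$ have total weight at most $2c_v$. Therefore, for every $v$,
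\[
I_v|[g]_v|\le C\cR_v+C\sum_{z\in B_R(v)}I_vI_z\cut(v,z).
\]
For fixed $m$, the triangle inequality along shortest paths gives $\sum_{d(v,z)\le m}\cut(v,z)=O(n\,\mathrm{cost}_n)=o(n)$. Together with $\mathcal S(R)$ and \eqref{eq:R}, this shows that $\sum_v\E[I_v|[g]_v|]=o(k)$. The claim on the variance now follows from \eqref{eq:variance}. The other claim follows from $|\sum_vg_v|\le\sum_vI_v|[g]_v|+C\sum_v\cR_v$.

(ii) It suffices to work along a subsequence on which $|E_n|/n\to\bar e$. For $\gamma\in\{0,1/\Delta\}$ take independent variables, attached to edges and to vertices, with
\[
\pr(Z_{\{v,z\}}\le x)=e^{-\gamma/x},\qquad\pr(Z_v\le x)=e^{-(1-\gamma\deg v)/x}.
\]
Let $X_v$ be the maximum of $Z_v$ and of the variables on the edges at $v$. This field is max-stable and $1$-dependent, with standard Fr\'echet margins. Define $u=u_n$ by $w=1-e^{-1/u}$. The tail field consists of two adjacent points with probability $2\gamma\bar e$ and of one point otherwise. Thus $\vartheta=1-\gamma\bar e$.

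Let $e(A)$ be the number of edges inside $A$, and let $h(x)=1-(1-e^{-x})/x$, which is positive and increasing for $x>0$. Since $\pr(X[A]=\emptyset)=\exp\{-(|A|-\gamma e(A))/u\}$, we have
\begin{equation}\label{eq:blockmean}
\frac un\E S_n^{\rm bl}(1)=\frac1n\sum_Ap_A\big(|A|-\gamma e(A)\big)\Big\{1-h\Big(\frac{|A|-\gamma e(A)}u\Big)\Big\}.
\end{equation}
The estimator takes values in $[0,1]$, $N_n/k\to1$ in $L^1$, and $k\sim n/u$. So consistency forces \eqref{eq:blockmean} to converge to $\vartheta$. Recall that $\sum_Ap_A|A|=n$. For $\gamma=0$ we get
\begin{equation}\label{eq:smallblocks}
\frac1n\sum_Ap_A|A|\,h(|A|/u)\to0 .
\end{equation}
For $\gamma=1/\Delta$, it follows that \eqref{eq:blockmean} equals
\[
1-\frac\gamma n\sum_Ap_Ae(A)+o(1)=\vartheta+\gamma\,\mathrm{cost}_n+o(1).
\]
Hence $\mathrm{cost}_n\to0$.

We turn the design into a partition by the rounding of \cite{KT}. Give each block $A$ an independent exponential clock with rate $p_A$, and assign each vertex to the earliest block that contains it. Then $v\in A$ is assigned to $A$ with probability $p_A$, and the ends of an edge $\{v,z\}$ are separated with probability at most $2\cut(v,z)$. Delete the separated edges, and all edges at vertices assigned to blocks with more than $1/w$ elements. By \eqref{eq:smallblocks}, the expected number of deleted edges is $o(n)$. \qed

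\subsection{A hidden Gaussian field and proof of Theorem \ref{thm:sharp}}
Both counterexamples come from the following model. Let $(\zeta_v)$ be a centred Gaussian field with covariance matrix $\Sigma$. Let $0<a\le1/2$ and $u=1/w$, and put
\[
\beta_v=a\sin\big(\zeta_v/(a\sqrt w)\big),\qquad\psi=\mathbf 1_{(2,\infty)}-\mathbf 1_{(1,2]} .
\]
Given $(\zeta_v)$, let the $X_v$ be independent with densities
\begin{equation}\label{eq:model}
x^{-2}\{1+\beta_v\psi(x/u)\},\qquad x>1 .
\end{equation}
Since $\E\beta_v=0$, the margins are standard Pareto. The $I_v$ are i.i.d. and independent of $(\zeta_v)$. So $\mathcal T$ holds, with $Y$ a single point with a Pareto mark, and $\mathcal S(R_n)$ holds whenever $wb(R_n)\to0$.

We use the following consequence of the Gaussian covariance representation \cite{BGH}. If $F$ and $F'$ are smooth Lipschitz functions of the coordinates in $A$ and $A'$, then
\begin{equation}\label{eq:gauss}
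|\cov(F(\zeta),F'(\zeta))|\le\|\Sigma_{AA'}\|\,\big(\E|\nabla F(\zeta)|^2\;\E|\nabla F'(\zeta)|^2\big)^{1/2}.
\end{equation}
Here $\|\Sigma_{AA'}\|$ is the operator norm of the $A\times A'$ submatrix, and gradients carry the Euclidean norm.

\begin{lemma}\label{lem:hidden}
For disjoint $A$ and $A'$, the maximal correlation between $\{X_v,v\in A\}$ and $\{X_v,v\in A'\}$ is at most $\frac43\|\Sigma_{AA'}\|$.
\end{lemma}
\begin{proof}
Let $F$ be a square integrable function of $\{X_v,v\in A\}$. Then $\bar F=\E[F\mid\zeta]$ is a multilinear function of $\{\beta_v,v\in A\}$, and
\[
\partial\bar F/\partial\beta_v=\E[F\,s_v\mid\zeta],\qquad s_v=\frac{\psi(X_v/u)}{1+\beta_v\psi(X_v/u)} .
\]
Given $\zeta$, the $s_v$ are independent and centred, with variances $w/(1-\beta_v^2)\le4w/3$. Bessel's inequality gives $\sum_v(\partial\bar F/\partial\beta_v)^2\le\frac43w\,\var(F\mid\zeta)$. Since $|d\beta_v/d\zeta_v|\le w^{-1/2}$, we obtain $\E|\nabla\bar F|^2\le\frac43\var F$. The same holds for a function $F'$ of $\{X_v,v\in A'\}$. By conditional independence, $\cov(F,F')=\cov(\bar F,\bar F')$. Now apply \eqref{eq:gauss}.
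\end{proof}

Let $H$ be the stop-loss functional with $y=1$. On a single point it equals $\ind{x>2}$, so $\nu^*(H)=1/2$ and $\sigma^2(H)=1/4$. Define $\Xi=k^{-1/2}\E[S_n(H)\mid\zeta]$, viewed as a function of $(\beta_v)$.

\begin{lemma}\label{lem:shift}
Suppose that $k\to\infty$, $wb(2r)\to0$ and $\max_v\Sigma_{vv}=o(w)$. Then
\[
\sqrt k\{\widehat\nu_n(H)-\nu_n(H)\}=U_n+(\Xi-\E\Xi)+o_{\pr}(1),
\]
where the conditional law of $U_n$ given $\zeta$ converges in probability to $\mathrm N(0,1/4)$. Moreover, uniformly in $v$ and in $\beta\in[-1/2,1/2]^V$,
\begin{equation}\label{eq:gradient}
\frac{\partial\Xi}{\partial\beta_v}=\frac w{2\sqrt k}\{1+O(wb(r))\}.
\end{equation}
\end{lemma}
\begin{proof}
If $B_r(v)\setminus\{v\}$ contains no exceedance, the summand of $S_n(H)$ at $v$ is $\ind{X_v>2u}$. Hence $\nu_n(H)=1/2+O(wb(r))$. Since $N_n$ is binomial and independent of $\zeta$, the decomposition holds with $U_n$ equal to $k^{-1/2}\{S_n(H)-N_n/2\}$ minus its conditional mean.

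Consider any deterministic sequence of vectors $\beta$ with $n^{-1}\sum_v|\beta_v|\to0$. The independent field \eqref{eq:model} then satisfies $\mathcal T$ with the same $Y$, and (M) with $\ell=0$ and $R=2r$. So Lemma~\ref{lem:cf} gives the limit $\mathrm N(0,1/4)$. Since $\E|\beta_v|\le(\Sigma_{vv}/w)^{1/2}\to0$ uniformly in $v$, the claim on $U_n$ follows.

Finally, $\sqrt k\,\partial\Xi/\partial\beta_v$ equals $w/2$ times the mean change in $S_n(H)$ when $X_v$ is moved from a Pareto value conditioned on $(u,2u]$ to one conditioned on $(2u,\infty)$. Let $N'$ be the number of other exceedances in $B_r(v)$. The change equals $1$ if $N'=0$, and its modulus is always at most $1+N'$. As $\E N'\le wb(r)$, this proves \eqref{eq:gradient}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $\zeta$ be a standard normal variable, and take $\zeta_v=\epsilon\zeta/\sqrt n$ and $a=\epsilon/\sqrt k$. Then
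\[
\beta_v=\epsilon k^{-1/2}\sin\zeta,\qquad\|\Sigma_{AA'}\|=\epsilon^2\sqrt{|A||A'|}/n .
\]
We bound the last quantity by the Chebyshev polynomial argument of \cite{LPS}. Let $\mathbf A$ be the adjacency matrix and $\mathsf p(x)=\mathsf T_m(x/(2\sqrt{\Delta-1}))$, where $\mathsf T_m$ is the Chebyshev polynomial of degree $m$. Then $\mathsf p(\Delta)\ge\frac12(\Delta-1)^{m/2}$, while $|\mathsf p|\le1$ at all other eigenvalues. If $d(A,A')>m$, then
\[
0=\langle\mathbf 1_A,\mathsf p(\mathbf A)\mathbf 1_{A'}\rangle\ge\mathsf p(\Delta)|A||A'|/n-\sqrt{|A||A'|}.
\]
By Lemma~\ref{lem:hidden}, $\rho(m)\le\frac83\epsilon^2(\Delta-1)^{-m/2}$. Since $b(m)\le3(\Delta-1)^m$, we get $\rho(m)^2b(m)\le22\epsilon^4$.

(i) Here $\Sigma_{vv}/w=\epsilon^2/k\to0$, so Lemma~\ref{lem:shift} applies. Integrating \eqref{eq:gradient} along the segment from $0$ to $\beta$ gives $\Xi-\E\Xi=\frac\epsilon2\sin\zeta+o(1)$. This proves the stated convergence. The limit is not normal, by Cram\'er's decomposition theorem.

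(ii) Build the field with $u=n/2$, and observe it at the threshold $u_n=n$. The expected number of exceedances is then $1$. Conditional independence gives $\mathcal T$ with $\vartheta=1$, as well as $\mathcal S(R_n)$. Lemma~\ref{lem:hidden} concerns the whole field, so the bound on $\rho$ is unchanged. By Jensen's inequality,
\[
\pr\big(\max_vX_v\le n\big)\to\E\exp\{-1-\epsilon2^{-1/2}\sin\zeta\}>e^{-1}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:dichotomy}}
Assume (a). Then (d) follows from Corollary~\ref{cor:rate} and Theorem~\ref{thm:clt}. To prove (c), choose $r_n\to\infty$ with $w_nb(2r_n+1)\to0$. Delete $o(n)$ edges so that all components have at most $r_n$ vertices, and use the components as blocks. A $1$-dependent field that satisfies $\mathcal T$ also satisfies (M), with $\ell_n=1$ and $R_n=2r_n+1$. So Theorem~\ref{thm:clt} and Proposition~\ref{prop:blocks}(i) give (c), which implies (b).

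Assume now that (a) fails. Then there are $\epsilon>0$, a subsequence, and $s_n\to\infty$ with $s_n=o(n)$, such that no deletion of at most $\epsilon n$ edges leaves only components with at most $s_n$ vertices. Proposition~\ref{prop:blocks}(ii) with $w_n=1/s_n$ shows that (b) fails. It remains to disprove (d).

\textit{Step 1: a subgraph in which small sets expand.} Put $c=\epsilon/(1+\Delta)$ and start with $U=V$. As long as some nonempty $A\subset U$ with $|A|\le s_n$ has fewer than $c|A|$ edges to $U\setminus A$, delete these edges and remove $A$ from $U$. At most $cn$ edges are deleted in total. The final set satisfies $|U|\ge cn$, since otherwise we could also delete all edges inside $U$ and contradict the choice of $\epsilon$. Passing to a further subsequence, we may assume that $|U|/n\to c'>0$.

Let $\mathbf L$ be the Laplacian of the graph induced on $U$. Its spectrum lies in $[0,2\Delta]$. Let $\phi$ be supported on at most $s_n$ vertices of $U$. Applying the expansion property to the level sets of $\phi^2$, and then the Cauchy--Schwarz inequality, we get
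\[
c\|\phi\|^2\le\sum_{\{v,z\}}|\phi(v)^2-\phi(z)^2|\le\langle\phi,\mathbf L\phi\rangle^{1/2}\,(2\Delta)^{1/2}\|\phi\|,
\]
where the sum is over the edges inside $U$. Thus
\begin{equation}\label{eq:cheeger}
\langle\phi,\mathbf L\phi\rangle\ge\gamma_0\|\phi\|^2,\qquad\gamma_0=c^2/(2\Delta).
\end{equation}

\textit{Step 2: the covariance.} Fix an infinitely differentiable $h:[0,2\Delta]\to[0,1]$ with $h(0)=1$ and $h=0$ on $[\gamma_0,2\Delta]$. Let $\Sigma=h(\mathbf L)$, extended by zero outside $U$. Then $\Sigma$ is a covariance matrix with $\|\Sigma\|\le1$. Since $\mathbf L\mathbf 1_U=0$, the sum of its entries is $|U|$.

Let $\mathsf p_m$ be a best uniform approximation of $h$ by a polynomial of degree at most $m$, and let $\delta_m$ be its error. By Jackson's theorem, $\delta_m$ decays faster than every power of $m$. The entries of $\mathsf p_m(\mathbf L)$ vanish at distances greater than $m$. Hence
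\begin{equation}\label{eq:quasilocal}
\|\Sigma_{AA'}\|\le\delta_m\quad\text{if }d(A,A')>m .
\end{equation}
For $v\in U$, the entry $\mathsf p_m(\mathbf L)_{vv}$ does not change when $\mathbf L$ is replaced with its principal submatrix on $B_m(v)\cap U$. If $b(m)\le s_n$, this submatrix has its spectrum in $[\gamma_0,2\Delta]$ by \eqref{eq:cheeger}, and $|\mathsf p_m|\le\delta_m$ on that interval. So $\Sigma_{vv}\le2\delta_m$. It follows that $\max_v\Sigma_{vv}\to0$.

\textit{Step 3: the limit.} Choose $w\to0$ so slowly that $nw\to\infty$ and $\max_v\Sigma_{vv}=o(w)$. Consider the field \eqref{eq:model} with $a=1/2$. By Lemma~\ref{lem:hidden} and \eqref{eq:quasilocal}, $\rho(m)\le\frac43\delta_m$. Let $r\to\infty$ be any sequence with $wb(2r)\to0$. By \eqref{eq:gradient},
\[
\frac{\partial}{\partial\zeta_v}\Big(\Xi-\frac1{2\sqrt n}\sum_z\zeta_z\Big)=\frac1{2\sqrt n}\Big[\{1+o(1)\}\cos\frac{2\zeta_v}{\sqrt w}-1\Big].
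\]
The expected squared norm of this gradient tends to zero. By \eqref{eq:gauss} and $\|\Sigma\|\le1$,
\[
\Xi-\E\Xi=\frac1{2\sqrt n}\sum_z\zeta_z+o_{\pr}(1).
\]
The leading term is normal with variance $|U|/(4n)$. Lemma~\ref{lem:shift} now gives
\[
\sqrt k\{\widehat\nu_n(H)-\nu_n(H)\}\dto\mathrm N\big(0,(1+c')/4\big),
\]
whereas $\sigma^2(H)=1/4$. So (d) fails for a field whose $\rho(m)$ decays faster than every power. \qed

\end{document}
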